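# Differentially Private Computation in the Shuffle Model: Many Short Messages in Almost a Single Message

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghazi, Kumar, Manurangsi, Pagh and Sinha showed that private summation in the shuffle model needs only $1+o(1)$ messages per user. We ask which other protocols can be brought down to almost a single message, and find that message length is the deciding factor. We give a black-box compiler for all protocols whose messages have at most $(1/3-c)\log n$ bits, even if each user sends $2^{n^{o(1)}}$ of them. In the compiled protocol, each user sends their input in the clear and $o(1)$ further bits in expectation. Privacy is almost unchanged, and so is the output distribution on datasets with no rare value. Some bound on the length is necessary. For selection among $d$ candidates, the optimal error drops from $\Omega(d/\varepsilon)$ to $O(\log(d)/\varepsilon)$ at $\log n\pm O(\log\log n)$ bits per message, and $1+o(1)$ messages of any length cannot achieve the smaller error.

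## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) limits what a computation reveals about any one of the $n$ users who supply its data. The *shuffle model* (Bittau et al., 2017; Erlingsson et al., 2019; Cheu et al., 2019) achieves it without a trusted curator. Users send messages through an anonymous channel, and the resulting multiset must be private. Every message has to be encrypted and mixed, so the number of messages is a basic measure of cost.

For summation, this cost is well studied. With exactly one message per user, the error for real inputs is $\Omega(n^{1/6})$ (Balle et al., 2019). A constant number of messages gives the accuracy of the central model (Balle et al., 2020; Ghazi et al., 2020b). Ghazi et al. (2021) showed that $1+o(1)$ messages in expectation are almost as good. In their protocol, every user sends their input unchanged, and a few users add *noise atoms*, which are groups of messages summing to zero.

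That construction is tailored to the integers: its proof needs an integer right inverse for the matrix of atoms. Its format, however, makes sense for any task. This suggests the following question.

> *Which shuffle protocols can be replaced by one in which users send their raw inputs and almost nothing else?*

Releasing a noisy histogram is not an answer, since already for summation it loses a factor polynomial in the domain size. We want to keep the output distribution of the given protocol. We show that this is possible whenever its messages are short. Throughout, inputs lie in $[\Delta]=\{1,\dots,\Delta\}$.

**Theorem 1.** *Fix $c\in(0,1/3)$. Let $n$ be large, $\Delta\le n^c$, $\varepsilon\le O(1)$ and $\log(1/\delta)\le n^{o(1)}$. Let $P$ be an $(\varepsilon,\delta)$-DP shuffle protocol for $n$ users, each of whom sends at most $2^{n^{o(1)}}$ messages in expectation, of at most $(1/3-c)\log n$ bits each. Put $\eta=n^{-c/3}$. Then there is an $(\varepsilon+\eta,2\delta)$-DP shuffle protocol for $n$ users such that:*

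- *each user sends, in expectation, at most $1+\eta$ messages and at most $\lceil\log\Delta\rceil+1+\eta$ bits;*
- *on every dataset in which each value occurs at least $n^{1-c}$ times, the output is within total variation distance $\eta$ of the output of $P$.*

Privacy holds on all datasets. The protocol $P$ need not be robust to dropouts, and its analyzer is arbitrary.

Theorem 1 follows from a quantitative statement about *aggregation protocols*. In such a protocol, a randomizer $R$ maps each input into $\mathbb Z_q^K$, and the analyzer sees only $\sum_i R(x_i)$.

**Theorem 2.** *Let $\varepsilon\le O(1)$ and $\alpha,\gamma,\delta\in(0,1/2)$. Let $R$ be an aggregation protocol over $\mathbb Z_q^K$ that is $(\varepsilon,\delta)$-DP for $N$ users. There is an integer*
$$T=\tilde O\left(\frac{K^3}{\alpha\gamma^4}\right)$$
*with the following property. Let $p\in\{0,T\}$ and $n=N-\Delta p$, and suppose $n\ge\Delta T$. Then there is an $(\varepsilon+\gamma,2\delta)$-DP shuffle protocol for $n$ users such that:*

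- *each user sends, in expectation, at most $1+\alpha$ messages and at most $\lceil\log\Delta\rceil+1+\alpha$ bits;*
- *if each value occurs at least $T-p$ times, the output is within total variation distance $\gamma$ of the view of $R$ on the dataset padded with $p$ copies of each value.*

Here $\tilde O(\cdot)$ hides a polynomial in $\log(N\Delta Kq/(\gamma\delta))$. The new protocol uses $R$ only by drawing samples from it.

With $p=T$ there is no condition on the dataset. This suits tasks, such as linear queries, for which public padding can be undone. For example, any mechanism that adds infinitely divisible noise to $K$ integer linear queries can be run with $1+\tilde O(\Delta K^3/(\gamma^4n))$ messages, once this overhead is below $1/2$. The case $K=1$ gives the $\tilde O(\Delta/n)$ overhead of Ghazi et al. (2021), though with a worse dependence on $\gamma$ and a guarantee in total variation instead of mean squared error.

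Our last result shows that message length is a real obstacle. In the *selection* problem, inputs lie in $\{0,1\}^d$ and candidate $j$ has score $\sum_i x_{ij}$. A protocol has error $E$ if, with probability at least $0.9$, it returns a candidate whose score is within $E$ of the largest.

**Theorem 3.** *Fix $\varepsilon\in(0,1]$ and $d$ larger than an absolute constant, and let $n\to\infty$.*

*(a) Consider an $(\varepsilon,o(1))$-DP shuffle protocol for selection in which each user sends, in expectation, either*

- *(i) at most $M\ge1$ messages from an alphabet of size $K$, where $K\log(nM)=o(n)$, or*
- *(ii) at most $1+o(1)$ messages of arbitrary length.*

*Its error is $\Omega(d/\varepsilon)$, even on datasets in which each value occurs at least $n/2^{d+1}$ times.*

*(b) There is an $(\varepsilon,n^{-\omega(1)})$-DP shuffle protocol that achieves error $4\ln(100d)/\varepsilon$ with probability $0.99-o(1)$ on every dataset. Each user sends $n(\log n)^{O_d(1)}$ messages of $\log n+O_d(\log\log n)$ bits.*

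Case (i) covers polynomially many messages of $\log n-2\log\log n$ bits. The error therefore falls exponentially within a window of $O_d(\log\log n)$ bits. By case (ii), the conclusion of Theorem 1 is false for the protocol in (b). Hence the constant $1/3$ in Theorem 1 cannot be raised above $1$. We do not determine its best value.

### 1.1 Technical Overview

**Simulating an Unknown Dataset.** A few randomly chosen users run the old protocol on behalf of everyone. Each simulates $L$ users who hold the same input $a$, and announces this with a marker. The simulated contributions are added by secure summation. The difficulty is that these helpers know only a small sample of the data, whereas the old protocol may be sensitive to a change in one input.

**Dummy Messages as Negative Users.** Everyone sends their raw input, and dummy copies of each value hide the exact counts. A helper who sends a dummy $a$ simulates *one user fewer* with input $a$. This plays the role of the zero-sum condition. For every value,
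$$\text{simulated users}=\text{real users}+\big(L\cdot\text{markers}-\text{raw and dummy messages}\big).$$
The term in parentheses is visible to the analyzer. The simulated dataset is thus exactly the real one plus a public surplus, although nobody knows either dataset. We arrange for the surplus to be non-negative. Adding a public set of users is post-processing, so privacy is inherited from the old protocol.

**Removing the Surplus.** The analyzer does not know the contributions of the surplus users, so it subtracts fresh samples instead. A sum with few bits is almost independent of any small fraction of its identically distributed terms. Subtracting fresh samples is then almost the same as subtracting the true ones.

**The Threshold.** An attacker can remove users in the same way and replace them with users of its choice. One run of a selection protocol then answers $d/2$ different comparisons, which forces error $\Omega(d/\varepsilon)$. Slightly more than $n$ message types suffice to stop this attack. We use them to build a table of answers of which only one entry can be opened.

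### 1.2 Related Work

**Almost a Single Message.** The closest work is that of Ghazi et al. (2021), which builds on the counting and histogram protocols of Ghazi et al. (2020a). We take from these papers the format of raw inputs plus noise atoms, the idea of spending a small privacy budget on flooding, and the proof by an equivalent central mechanism. Protocols with about one message are also known for frequency estimation (Luo et al., 2022) and distinct elements (Chen et al., 2021). Each is designed for one task.

The generic tool available so far is split-and-mix (Ishai et al., 2006), in which every user sends several shares. Feldman and Talwar (2021) give a generic compression of *locally* private randomizers. We know of no earlier generic reduction to $1+o(1)$ messages. Some bound on the domain size is needed for it, as optimal mean estimation over a high-dimensional ball requires many messages (Asi et al., 2024).

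**Lower Bounds for Selection.** Chen et al. (2021) show that $\Omega(d/m)$ users are needed when each sends $m$ messages. Cheu and Ullman (2021) show that robust protocols need $\Omega(\sqrt d)$ users. Asi et al. (2026) prove a similar bound for adaptive queries to a Gaussian aggregation oracle. Chen et al. asked for a separation from the central model that assumes neither robustness nor few messages. Theorem 3(a) gives one for short messages. It concerns additive error when users are plentiful, a different regime from these sample complexity bounds.

**Additive Randomized Encodings.** Halevi et al. (2023) introduced these encodings, in which the encoder may depend on the user's index. Bitansky et al. (2025) constructed statistically secure ones for all functions, and deduced that shuffling can match the central model. The possibility of central accuracy is therefore due to them. What Theorem 3(b) adds is a nearly optimal message length, with identical randomizers. Its locks are a linear-size variant of the capped-sum encoding of Halevi et al., and its shifted table follows the one-time truth tables of Ishai et al. (2013).

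### 1.3 Organization

Section 2 fixes notation. Section 3 describes the compiler, and Section 4 proves Theorems 1 and 2. Section 5 proves Theorem 3, and Section 6 lists open questions. Three auxiliary lemmas are proved in the Supplementary Material (SM).

## 2 Preliminaries and Notation

We write $\log$ for the base-2 logarithm and TV for total variation distance. A dataset is represented by its histogram $\mathbf h\in\mathbb Z_{\ge0}^{\Delta}$, and $|\mathbf h|=\sum_a h_a$. Vector inequalities are coordinatewise. The vector $\mathbf 1$ is all ones, and $\mathbf 1_a$ is the $a$th unit vector.

**Differential Privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in E]\le e^\varepsilon\Pr[\mathcal M(X')\in E]+\delta$ for all events $E$ and all datasets $X,X'$ that differ in one input. We use post-processing, basic composition and group privacy. We also use an immediate consequence of the definition: a mechanism that is within TV $\eta$ of an $(\varepsilon,\delta)$-DP mechanism on every dataset is $(\varepsilon,\delta+(1+e^\varepsilon)\eta)$-DP.

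**Shuffle DP Model.** As in Ghazi et al. (2021), all users know $n$ and honestly run the same randomizer with private coins. The analyzer's *view* is the multiset of all messages, and this view must be DP. Bounds on expected communication hold for every input.

For an aggregation protocol $R$ and any $\mathbf g\in\mathbb Z_{\ge0}^\Delta$, let $S(\mathbf g)$ be the distribution of the sum of $g_a$ independent samples of $R(a)$, over all $a$. We put $b=K\lceil\log q\rceil$.

**Probability.** We need the following Poisson estimates.

**Lemma 4.** *Let $\ell\ge1$, $0<t\le1/8$, $X\sim\mathrm{Poi}(\mu)$ and $X'\sim\mathrm{Poi}(\mu')$.*

1. $\Pr[|X-\mu|>t\mu+\ell/t]\le2e^{-\ell}$.
2. *If $\mu,\mu'\ge\ell/t^2$ and $|\mu-\mu'|\le1$, then $\Pr[X\in E]\le e^{8t}\Pr[X'\pm1\in E]+2e^{-\ell}$ for every set $E$ and either sign.*

**Split-and-Mix.** To *split* a vector $y\in\mathbb Z_q^K$, write each coordinate $y_j$ as a uniformly random sum of $s$ shares in $\mathbb Z_q$. Send each share as a separate message labeled by $j$. The next lemma is a version of the guarantee of Ishai et al. (2006).

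**Lemma 5.** *Suppose that $J$ vectors are split independently. The multiset of their shares can be sampled, up to TV $JK\sqrt{2q\,2^{-s}}$, from $J$ and the sum of the vectors.*

## 3 Generic Protocol Description

Fix an aggregation protocol $R$ for $N=n+\Delta p$ users. The compiled protocol has integer parameters $L\ge2$ and $s\ge1$, and rates $\rho,\lambda>0$. There are three classes of messages: *values* in $[\Delta]$, *markers* in $[\Delta]$, and *shares*. They carry the prefixes $0$, $10$ and $11$ respectively.

For each $a\in[\Delta]$ there are two kinds of noise atom, each generated with fresh randomness.

- A **plain atom** consists of the marker $a$ and the shares of a sample from $S(L\mathbf 1_a)$.
- A **flooding atom** consists of the marker $a$, the value $a$, and the shares of a sample from $S((L-1)\mathbf 1_a)$.

**Algorithm 1: Randomizer on input $x$**

1. Send the value $x$.
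2. For each $a\in[\Delta]$, send $\mathrm{Poi}\big(\rho\cdot\mathbb 1[x=a]+(\rho p+\lambda)/n\big)$ plain atoms for $a$.
3. For each $a\in[\Delta]$, send $\mathrm{Poi}(\lambda/n)$ flooding atoms for $a$.

**Algorithm 2: Analyzer**

1. Let $\mathbf u$ be the histogram of values, $\mathbf k$ the histogram of markers, and $W\in\mathbb Z_q^K$ the coordinatewise sum of the shares.
2. Compute the *surplus* $\mathbf e=L\mathbf k-\mathbf u-p\mathbf 1$.
3. If $\mathbf e\ge0$, draw a fresh $Y\sim S(\mathbf e)$ and return $W-Y$. Otherwise return $0$.

### 3.1 Error and Communication Complexity

Let $\mathbf g=\mathbf h+p\mathbf 1$ be the padded histogram. Let $A_a$ and $B_a$ be the total numbers of plain and flooding atoms for $a$. These $2\Delta$ variables are independent, and
$$A_a\sim\mathrm{Poi}(\rho g_a+\lambda),\qquad B_a\sim\mathrm{Poi}(\lambda),\qquad \mathbf u=\mathbf h+\mathbf B,\qquad \mathbf k=\mathbf A+\mathbf B.$$
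The histogram of simulated users is
$$L\mathbf A+(L-1)\mathbf B=L\mathbf k-\mathbf u+\mathbf h=\mathbf g+\mathbf e.\tag{1}$$
This gives two observations.

**Observation 6.** *On any fixed dataset, conditioned on $(\mathbf u,\mathbf k)$, the sum $W$ has distribution $S(\mathbf g+\mathbf e)$.*

**Observation 7.** *Each user sends their input and, in expectation, $(\rho N+2\Delta\lambda)/n$ atoms. An atom has at most*
$$\Gamma:=2\lceil\log\Delta\rceil+3+Ks\big(\lceil\log K\rceil+\lceil\log q\rceil+2\big)$$
*bits in total, and hence at most $\Gamma$ messages.*

The next lemma justifies the analyzer's last step. Its proof is the entropy argument familiar from random walks on groups (Kaimanovich and Vershik, 1983).

**Lemma 8.** *Let $\kappa>0$ and $0\le\mathbf e\le\kappa\mathbf g$. If $W\sim S(\mathbf g+\mathbf e)$ and $Y\sim S(\mathbf e)$ are independent, then $W-Y$ is within TV $\sqrt{\kappa b/2}$ of $S(\mathbf g)$.*

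*Proof.* Let $r=1+\lfloor1/\kappa\rfloor$, so that $(r-1)\mathbf e\le\mathbf g$. Write $W=Y_0+Y_1+\dots+Y_r$ with independent terms, where $Y_1,\dots,Y_r\sim S(\mathbf e)$ and $Y_0\sim S(\mathbf g-(r-1)\mathbf e)$. By symmetry and independence, the mutual information in nats satisfies
$$r\,I(Y_1;W)=\sum_{j=1}^rI(Y_j;W)\le I(Y_1,\dots,Y_r;W)\le K\ln q\le b.$$
By Pinsker's inequality, $(W,Y_1)$ and $(W,Y)$ are within TV $\sqrt{b/(2r)}\le\sqrt{\kappa b/2}$. So are $W-Y_1$ and $W-Y$, and $W-Y_1\sim S(\mathbf g)$. ∎

## 4 Parameter Selection and Privacy Proof

We first reduce privacy to two properties of the counts $(\mathbf u,\mathbf k)$. We then establish these properties and choose the parameters.

### 4.1 Generic Privacy Guarantee

**Theorem 9.** *Suppose that $R$ is $(\varepsilon,\delta)$-DP for $N$ users, that releasing $(\mathbf u,\mathbf k)$ is $(\gamma,\delta_1)$-DP, and that $\Pr[\mathbf e\not\ge0]\le\delta_2$ on every dataset. Put $\delta_3=(\rho N+2\Delta\lambda)K\sqrt{2q\,2^{-s}}$. Then Algorithm 1 is*
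$$\big(\varepsilon+\gamma,\ \delta+\delta_1+(1+e^{\varepsilon+\gamma})(\delta_2+\delta_3)\big)\text{-DP}.$$

*Proof.* Consider the following central mechanism.

1. Sample $(\mathbf u,\mathbf k)$ and, independently, $W_0\sim S(\mathbf g)$.
2. Compute $\mathbf e=L\mathbf k-\mathbf u-p\mathbf 1$. If $\mathbf e\ge0$, let $W'$ be $W_0$ plus a fresh sample from $S(\mathbf e)$. Otherwise let $W'=0$.
3. Output the values $\mathbf u$, the markers $\mathbf k$, and shares sampled from $|\mathbf k|$ and $W'$ as in Lemma 5.

Step 1 is $(\varepsilon+\gamma,\delta+\delta_1)$-DP by composition. Steps 2 and 3 are post-processing.

By Observation 6, $W'$ and $W$ have the same conditional distribution given $(\mathbf u,\mathbf k)$ whenever $\mathbf e\ge0$. Hence $(\mathbf u,\mathbf k,W')$ and $(\mathbf u,\mathbf k,W)$ are within TV $\delta_2$.

Next, condition on the atoms and the vectors they contain, and apply Lemma 5. Since $\mathbb E|\mathbf k|=\rho N+2\Delta\lambda$, replacing the real shares by sampled ones costs at most $\delta_3$ in TV. The real view is therefore within TV $\delta_2+\delta_3$ of the output of the central mechanism. ∎

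### 4.2 Poisson Rates

For a parameter $\ell\ge1$, set
$$\theta=\frac{\gamma^2}{512\,b},\qquad\lambda=\frac{2\ell}{\theta},\qquad\rho=\frac{1+2\theta}{L}.\tag{2}$$

**Lemma 10.** *With these rates, releasing $(\mathbf u,\mathbf k)$ is $(\gamma,8e^{-\ell})$-DP. Moreover, on every dataset, with probability at least $1-4\Delta e^{-\ell}$,*
$$0\le\mathbf e\le4\theta\mathbf g+4L\lambda\mathbf 1.$$

*Proof.* The pair $(\mathbf u,\mathbf k)$ is in bijection with $(\mathbf u,\mathbf k-\mathbf u)=(\mathbf B+\mathbf h,\mathbf A-\mathbf h)$, whose coordinates are independent shifted Poisson variables. Changing one input affects four coordinates. In each, the shift changes by one and the Poisson mean by at most $\rho\le1$. All means are at least $\lambda\ge\ell/t^2$ for $t=\gamma/32$. Lemma 4(2) and composition give the first claim.

Now apply Lemma 4(1) with $t=\theta$, noting that $\ell/\theta=\lambda/2$. With the stated probability, for all $a$,
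$$(1-\theta)\rho g_a\le A_a\le(1+\theta)\rho g_a+2\lambda,\qquad B_a\le2\lambda.$$
By (1), on this event,
$$g_a+e_a\ge LA_a\ge(1-\theta)(1+2\theta)g_a\ge g_a$$
and
$$g_a+e_a\le(1+\theta)(1+2\theta)g_a+4L\lambda\le(1+4\theta)g_a+4L\lambda.\qquad∎$$

### 4.3 Specific Parameter Selection: Proofs of Theorems 1 and 2

*Proof of Theorem 2.* Use the rates (2) with
$$\ell=\varepsilon+\ln\frac{22\Delta}{\gamma\delta},\quad s=\big\lceil\log(2qK^2N^2e^{2\ell})\big\rceil,\quad L=\Big\lceil\frac{3\Gamma}{\alpha}\Big\rceil,\quad T=\Big\lceil\frac{L\lambda}{\theta}\Big\rceil.$$
Then $T=O(\Gamma b^2\ell/(\alpha\gamma^4))=\tilde O(K^3/(\alpha\gamma^4))$.

*Communication.* Since $n\ge\Delta T$, we have $N\le2n$. The expected number of atoms per user is at most
$$2\rho+\frac{2\lambda}{T}\le\frac{2+6\theta}{L}\le\frac{\alpha}{\Gamma}.$$
Observation 7 now gives both communication bounds.

*Privacy.* Lemma 10 gives $\delta_1=8e^{-\ell}$ and $\delta_2=4\Delta e^{-\ell}$. The last display shows that $\rho N+2\Delta\lambda\le N$, so the choice of $s$ gives $\delta_3\le e^{-\ell}$. The additive privacy parameter in Theorem 9 is at most $\delta+22\Delta e^{\varepsilon-\ell}\le2\delta$.

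*Accuracy.* Suppose that $\mathbf g\ge T\mathbf 1$. On the event of Lemma 10 we have $0\le\mathbf e\le8\theta\mathbf g$. Condition on $(\mathbf u,\mathbf k)$, and apply Observation 6 and Lemma 8. The TV between the output and $S(\mathbf g)$ is at most
$$4\Delta e^{-\ell}+2\sqrt{\theta b}\le\gamma.\qquad∎$$

*Proof of Theorem 1.* The protocol $P$ has $K=O(n^{1/3-c})$ possible messages. Let $M\ge1$ bound the expected number sent by one user. Put $\alpha=\gamma=\eta/2$ and $q=\lceil nM/\gamma\rceil$.

Let $R(x)$ be the histogram of the messages sent on input $x$, reduced modulo $q$. The view of $R$ is a function of the view of $P$, so $R$ is $(\varepsilon,\delta)$-DP. By Markov's inequality, with probability at least $1-\gamma$ fewer than $q$ messages are sent in total. In that case, lifting the view of $R$ to $\{0,\dots,q-1\}^K$ recovers the view of $P$.

Apply Theorem 2 with $p=0$. For large $n$,
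$$T\le n^{1-3c+5c/3+o(1)}\le n^{1-c},$$
and so $n\ge\Delta T$. Lift the output of Algorithm 2 and pass it to the analyzer of $P$. The total error in TV is at most $2\gamma=\eta$. ∎

## 5 The Role of Message Length

In this section $d$ and $\varepsilon$ are fixed, and $\Delta=2^d$. We write $f_j(\mathbf h)$ for the score of candidate $j$, extended linearly to $\mathbb Z^\Delta$.

### 5.1 Lower Bound: Proof of Theorem 3(a)

Let $D=\lfloor d/2\rfloor$ and $m=\lfloor D/(16\varepsilon)\rfloor$. Suppose, for contradiction, that the error is less than $m/2$ for infinitely many $n$.

Let $y^j\in\{0,1\}^d$ be the indicator vector of the pair $\{2j-1,2j\}$. For $z\in\{0,1\}^D$, let $x^z$ be the indicator vector of $\{2j-z_j:j\in[D]\}$. The dataset $X_z$ consists of:

- $m$ users holding $x^z$;
- $2m$ *spare* users holding a value $a^*$, chosen below independently of $z$;
- $\lfloor(n-3m)/\Delta\rfloor$ users holding each vector of $\{0,1\}^d$, with all remaining users holding the zero vector.

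The last group gives the same score to every candidate.

**Lemma 11.** *There is a choice of $a^*$ and, for each $j\in[D]$, a post-processing independent of $z$ with the following property. It maps the view on $X_z$ to within TV $o(1)$ of the view on a dataset $X_{z,j}$, obtained by replacing the inputs of $2m$ users with $y^j$. Either the replaced users are the spare ones, or they are chosen uniformly at random and $a^*=0$.*

*Proof.* Users holding $y^j$ can be added by running the randomizer. It remains to remove $2m$ users.

*Case (i).* Take $a^*=0$, and reduce the histogram of messages modulo $q=\lceil n^2M\rceil$. This gives an aggregation protocol with $b=o(n)$. Subtract $2m$ fresh samples of $R(a^*)$. By Lemma 8 with $\kappa=O(1/n)$, this removes the spare users up to TV $o(1)$. Add the new users and lift to the integers. By Markov's inequality, the lift adds at most $1/n$ to the TV.

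*Case (ii).* Let $1+\alpha$ bound the expected number of messages, where $\alpha=o(1)$. Let $\pi$ be the largest probability, over all inputs, of sending nothing.

Suppose first that $\pi\ge n^{-1/2}$, and let $a^*$ attain it. Among $n'$ users holding $a^*$, the number who send something is $\mathrm{Bin}(n',1-\pi)$, and this number determines the distribution of their messages. The likelihood ratio of $\mathrm{Bin}(n'-1,1-\pi)$ to $\mathrm{Bin}(n',1-\pi)$ at $x$ is $(n'-x)/(n'\pi)$. Its variance is at most $1/(n'\pi)$, so the two distributions are within TV $1/\sqrt{n'\pi}$. Here $n'=\Omega(n)$. Applying this $2m$ times shows that the unchanged view is already within $o(1)$ of the view without the spare users.

Suppose instead that $\pi<n^{-1/2}$, and take $a^*=0$. If user $i$ sends $Z_i$ messages, then $\mathbb E|Z_i-1|\le\alpha+2\pi$. Put $Z=\sum_i|Z_i-1|$. At least $n-Z$ users send exactly one message, and there are at most $n+Z$ messages. Deleting a uniformly random message can therefore be coupled with deleting a uniformly random user, so that the two agree with conditional probability at least
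$$\frac{n-Z}{n+Z}\ge1-\frac{2Z}{n}.$$
The TV error is at most $2(\alpha+2\pi)=o(1)$. Repeat this $2m$ times. ∎

Up to a common constant, candidate $i$ has score
$$m\,x^z_i+2m\,y^j_i-\xi_i$$
in $X_{z,j}$. If the spare users were replaced, then $\xi_i=0$. Otherwise $\xi_i$ counts the replaced users whose $i$th bit was one, and its mean is $m+o(1)$. By Hoeffding's inequality for sampling without replacement, all $\xi_i$ then lie within $m/4$ of $m$, except with probability $2de^{-m/25}$. This is at most $0.01$ for large $d$.

Outside this event, candidate $2j-z_j$ leads every other candidate by at least $m/2$. Running the analyzer on the post-processed view thus reveals $z_j$ with probability at least $0.89-o(1)\ge7/8$.

Do this for every $j$, always starting from the same view, and call the result $\hat z$. By Markov's inequality, the event $E_z$ that $\hat z$ is within Hamming distance $D/4$ of $z$ has probability at least $1/2$ on $X_z$.

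We finish with a packing argument (Hardt and Talwar, 2010). The estimate $\hat z$ is $(\varepsilon,\delta)$-DP with $\delta=o(1)$, and $X_z$ differs from $X_0$ in at most $m$ inputs. Group privacy gives
$$\tfrac12\le e^{m\varepsilon}\big(\Pr\nolimits_{X_0}[E_z]+m\delta\big).$$
Averaged over a uniform $z$, the probability on the right is at most $e^{-D/8}$. Hence $1/2\le e^{-D/16}+o(1)$, which is false for large $d$. ∎

### 5.2 Locks

Call a quantity *negligible* if it is $n^{-\omega(1)}$. Let $\mathbb F$ be the field with $2^{\lceil\log^2n\rceil}$ elements. A *counter* is a sum of non-negative integers, one held by each user. A *secret* is a sum of vectors in $\mathbb F^w$, one held by each user. A *lock* is a list of conditions $C_j\le\tau_j$, for $j\in[r]$, on counters with public thresholds. It is *open* if all conditions hold.

**Lemma 12.** *Let $V\ge1$ and $0\le\tau_j\le V$ for all $j$. Using a common randomizer, each user can encode their contributions as a vector in $\mathbb F^{O(rwV)}$ so that the following holds, up to error $rV^2/|\mathbb F|$, whenever all counters are at most $V$.*

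1. *The sum of the encodings determines the counters and, if the lock is open, the secret.*
2. *The sum of the encodings can be sampled from the counters and, if the lock is open, the secret.*

The sum of the encodings is itself a secret, so locks can be nested. Also, consider an equation or inequality for a sum of per-user integers in $[-U,U]$. Negating if necessary and adding $U$ to each term turns it into one or two lock conditions with $V=2nU$.

### 5.3 Upper Bound: Proof of Theorem 3(b)

Let $\lambda=\lceil\log^2n\rceil$ and $U=\lceil\log^3n\rceil$. For $\mathbf y\in\mathbb Z^\Delta$, define the capped gap vector by
$$\mathrm{gap}(\mathbf y)_j=\min\big\{2U,\ \max_if_i(\mathbf y)-f_j(\mathbf y)\big\}.$$

**The Protocol.** User $i$ draws the following independently:

- a vector $\mathbf B_i$ of $\Delta$ independent $\mathrm{Poi}(\lambda/n)$ entries;
- a vector $\mathbf F_i$ of $\Delta$ independent $\mathrm{Poi}(\lambda)$ entries;
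- a *rank*, which equals each $t\in[\lambda]$ with probability $1/(n\log n)$, and is $\infty$ otherwise.

The user sends $x_i$ and the dummy values $\mathbf B_i$ in the clear. Put $\mathbf B=\sum_i\mathbf B_i$ and $\mathbf u=\mathbf h+\mathbf B$. Let $n_t$ be the number of users of rank $t$, and let $\mathbf v^t$ be $\mathbf B$ plus the sum of their vectors $\mathbf F_i$.

Except with negligible probability, $|\mathbf B|$ and all $|\mathbf F_i|$ are at most $U/2$. We assume this below. A user whose own draws exceed this bound contributes zero to all encodings.

There is one *box* for each triple $(t,\mathbf v,\phi)$, where $t\in[\lambda]$, $\mathbf v\in\{0,\dots,U\}^\Delta$, and $\phi\in\{0,\dots,2U\}^d$ has a zero entry. A box has three layers.

- **Secret.** Each user $i$ of rank $t$ contributes a candidate $j$, written as a field element and sampled with probability proportional to $\exp\big(\varepsilon(f_j(\mathbf F_i)-\phi_j)/4\big)$. Other users contribute zero.
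- **Inner lock.** The secret is locked under the $\Delta$ conditions $\mathbf v^t\le\mathbf v$, with $V=U$.
- **Outer lock.** The inner encoding is locked, with $V=2nU$, under the conditions
$$n_t=1,\qquad\sum_{t'<t}n_{t'}=0,\qquad|\mathbf v^t|=|\mathbf v|,\qquad\mathrm{gap}(\mathbf u-\mathbf v)=\phi.$$

The last condition consists of $O(d)$ linear conditions on $\mathbf u$. Indeed, fix $j_0$ with $\phi_{j_0}=0$. Then $(f_{j_0}-f_j)(\mathbf u-\mathbf v)$ must equal $\phi_j$ if $\phi_j<2U$, and must be at least $2U$ otherwise. Each user contributes an integer in $[-U,U]$ to each outer condition.

**Communication.** There are $(\log n)^{O_d(1)}$ boxes. Each inner encoding has polylogarithmic size. A user's outer encodings therefore form a vector in $\mathbb Z_2^K$ with $K=n(\log n)^{O_d(1)}$. The user splits this vector with $s=\lambda$ shares per coordinate, which gives the claimed number and length of messages. By Lemma 5, the shares reveal only the sum of these vectors, up to negligible TV.

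**Which Boxes Open.** If exactly one user has the smallest finite rank, call this user the *leader*. The probability that no rank is finite is at most $1/n$, and the probability of a tie at the smallest finite rank is $O(1/\log n)$. Without a leader, every outer lock is closed.

Suppose that there is a leader, with rank $t^*$ and vector $\mathbf F$. Only outer locks with $t=t^*$ can be open. The conditions $\mathbf v^{t^*}\le\mathbf v$ and $|\mathbf v^{t^*}|=|\mathbf v|$ together force $\mathbf v=\mathbf B+\mathbf F$. So exactly one box has both locks open, namely
$$\big(t^*,\ \mathbf B+\mathbf F,\ \mathrm{gap}(\mathbf h-\mathbf F)\big).$$
The analyzer returns its secret.

**Error.** Without the cap at $2U$, the sampling weights in this box would be proportional to $\exp(\varepsilon f_j(\mathbf h)/4)$. Their sum is at least $1$, because some gap is zero. The cap changes each weight by at most $e^{-\varepsilon U/4}$.

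Hence, conditioned on all ranks and Poisson draws, the secret is within negligible TV of a sample from the exponential mechanism (McSherry and Talwar, 2007). That mechanism is $(\varepsilon/2,0)$-DP, and it has error at most $4\ln(100d)/\varepsilon$ with probability $0.99$.

**Privacy.** Consider the central mechanism that releases:

- all ranks, and the vectors $\mathbf F_i$ of all users other than the leader;
- the vector $\mathbf h+\mathbf B$;
- if there is a leader, the vector $\mathbf h-\mathbf F$ and an independent sample from the exponential mechanism.

The first item does not depend on the data. Given it, $\mathbf B$ and $\mathbf F$ are independent, with independent $\mathrm{Poi}(\lambda)$ entries. By Lemma 4(2) with $t=\varepsilon/64$ and $\ell=t^2\lambda$, each noisy histogram is $(\varepsilon/4,n^{-\omega(1)})$-DP. The whole mechanism is thus $(\varepsilon,n^{-\omega(1)})$-DP.

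Its output determines all outer counters, since $|\mathbf B|=|\mathbf h+\mathbf B|-n$ and $|\mathbf F|=n-|\mathbf h-\mathbf F|$. Behind any open outer lock, the inner counters are the entries of $\mathbf B+\mathbf F$. These are at most $U$, and they are the difference of the two noisy histograms. The only secret behind two open locks is the one analyzed above.

Apply Lemma 12(2) first to all outer locks, and then to the inner locks behind the open ones. It follows that the real view is within negligible TV of a post-processing of the central mechanism. ∎

## 6 Conclusions

Sending raw inputs together with a few noise atoms suffices to simulate every shuffle protocol with sufficiently short messages, on datasets that have no rare value or have been padded. Messages slightly longer than $\log n$ bits achieve strictly more.

Two questions remain open. The first is whether Theorem 1 holds for all lengths up to $(1-c)\log n$. The second is whether, for a fixed domain, rare values can be handled without padding. Lemma 8 gives nothing when the surplus of a value exceeds its true count.

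## References

- H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar, S. Zhou. Private vector mean estimation in the shuffle model: Optimal rates require many messages. ICML 2024.
- H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar, S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.
- B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.
- B. Balle, J. Bell, A. Gascón, K. Nissim. Private summation in the multi-message shuffle model. CCS 2020.
- N. Bitansky, S. Erabelli, R. Garg, Y. Ishai. Shuffling is universal: Statistical additive randomized encodings for all functions. ePrint 2025/1442.
- A. Bittau et al. Prochlo: Strong privacy for analytics in the crowd. SOSP 2017.
- L. Chen, B. Ghazi, R. Kumar, P. Manurangsi. On distributed differential privacy and counting distinct elements. ITCS 2021.
- A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.
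- A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- Ú. Erlingsson et al. Amplification by shuffling: From local to central differential privacy via anonymity. SODA 2019.
- V. Feldman, K. Talwar. Lossless compression of efficient private local randomizers. ICML 2021.
- B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh. Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead. ICML 2020a.
- B. Ghazi, P. Manurangsi, R. Pagh, A. Velingker. Private aggregation from fewer anonymous messages. EUROCRYPT 2020b.
- B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh, A. Sinha. Differentially private aggregation in the shuffle model: Almost central accuracy in almost a single message. ICML 2021.
- S. Halevi, Y. Ishai, E. Kushilevitz, T. Rabin. Additive randomized encodings and their applications. CRYPTO 2023.
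- M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography from anonymity. FOCS 2006.
- Y. Ishai, E. Kushilevitz, S. Meldgaard, C. Orlandi, A. Paskin-Cherniavsky. On the power of correlated randomness in secure computation. TCC 2013.
- V. Kaimanovich, A. Vershik. Random walks on discrete groups: Boundary and entropy. Annals of Probability, 1983.
- Q. Luo, Y. Wang, K. Yi. Frequency estimation in the shuffle model with almost a single message. CCS 2022.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

# Supplementary Material

## A Missing Proofs from Section 2

*Proof of Lemma 4.* Since $e^{\pm t}-1\mp t\le t^2$, we have $\mathbb Ee^{\pm t(X-\mu)}\le e^{t^2\mu}$. Markov's inequality gives part 1.

For part 2, let $P$ and $P'$ be the mass functions of $X$ and $X'$. By part 1, except with probability $2e^{-\ell}$, $X$ takes a value $x$ with $|x-\mu|\le2t\mu$. As $t\mu'\ge8$, both $x$ and $x+1$ then lie within $3t\mu'$ of $\mu'$. For such $x$,
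$$\ln\frac{P(x)}{P'(x)}=\mu'-\mu+x\ln\frac{\mu}{\mu'}\le(\mu-\mu')\Big(\frac{x}{\mu'}-1\Big)\le3t.$$
Moreover, $P'(x)/P'(x-1)=\mu'/x$ and $P'(x)/P'(x+1)=(x+1)/\mu'$. Both ratios are at most $1/(1-3t)\le e^{5t}$. Thus $P(x)\le e^{8t}P'(x\mp1)$, and summing over these $x\in E$ finishes the proof. ∎

*Proof of Lemma 5.* First take $K=1$ and two inputs $x$ and $z-x$. Let $\mathcal U$ be the uniform distribution on sequences $y\in\mathbb Z_q^{2s}$ with sum $z$, and write $y_I=\sum_{i\in I}y_i$. Relative to $\mathcal U$, the randomly ordered shares have density
$$\psi(y)=q\Pr_I[y_I=x],$$
where $I$ is a uniform $s$-subset of $[2s]$.

Let $I'$ be an $s$-subset other than $I$ and its complement. Then $I\setminus I'$, $I'\setminus I$ and $[2s]\setminus(I\cup I')$ are all non-empty, so $(y_I,y_{I'})$ is uniform on $\mathbb Z_q^2$ under $\mathcal U$. In the two excluded cases, $\Pr[y_I=y_{I'}=x]\le1/q$. Therefore
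$$\mathbb E_{\mathcal U}\psi^2\le1+2q\Big/\binom{2s}{s}\le1+2q\,2^{-s}.$$
By Cauchy–Schwarz, the shares are within TV $\frac12\sqrt{2q\,2^{-s}}$ of $\mathcal U$. Any two input pairs with the same sum thus give shares within TV $\sqrt{2q\,2^{-s}}$.

In general, the sampler splits the sum together with $J-1$ zero vectors, and outputs nothing if $J=0$. This list is reached from the real one in at most $JK$ steps, each of which moves one coordinate of one vector into the first vector. In each step the other shares are independent of the two coordinates involved, so the two-input bound applies. ∎

## B Missing Proof from Section 5

*Proof of Lemma 12.* First consider one condition $C\le\tau$. For each unit that a user contributes to the counter, the user draws an independent uniform *tag* $\omega\in\mathbb F\setminus\{0\}$. The encoding has a header and $w$ bodies.

- To the header, the user adds $(\omega,\omega^2,\dots,\omega^{2V})$ for each of their tags.
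- To the $j$th body, the user adds $(\sigma,0,\dots,0)\in\mathbb F^{\tau+1}$, where $\sigma$ is their contribution to the $j$th coordinate of the secret. For each of their tags, they also add an independent uniform multiple of $(1,\omega,\dots,\omega^\tau)$.

The distribution of the sum depends only on $C$ and the secret. Except with probability $V^2/|\mathbb F|$, the $C$ tags are distinct. Assume that they are.

Any $2V$ header vectors with distinct non-zero tags are linearly independent, by the Vandermonde determinant. Two different sets of at most $V$ tags therefore have different headers. So the header determines the tags, and in particular $C$.

If $C\le\tau$, the vectors $(1,\omega,\dots,\omega^\tau)$ together with $(1,0,\dots,0)$ are linearly independent. Each body then determines its coordinate of the secret. If $C>\tau$, the vectors $(1,\omega,\dots,\omega^\tau)$ span $\mathbb F^{\tau+1}$. The bodies are then independent and uniform given the tags, so the sum can be sampled using the secret $0$.

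For $r$ conditions, each user writes their contribution to the secret as a uniformly random sum of $r$ parts, and locks one part under each condition. The $r$ totals form a uniformly random additive sharing of the secret. If all conditions hold, all totals are recovered. Otherwise at most $r-1$ totals are needed for sampling, and these are independent and uniform. A union bound over the $r$ conditions gives the stated error. ∎
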